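# Fixation Maximization under a Favorable Bias: Beyond 1 − 1/e on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *biased voter process*, the nodes of a graph repeatedly copy their neighbors, giving a mutant neighbor $r$ times the weight of a resident one. *Fixation maximization* asks for $k$ initial mutants that are most likely to take over the graph. For $r>1$, Durocher, Karras, Pavlogiannis and Tkadlec proved a greedy approximation factor of $1-1/e$, and NP-hardness of exact optimization for a bias close to 1 that depends on the graph. We improve both results for every fixed rational $r>1$. On undirected, unweighted graphs, a randomized polynomial-time algorithm achieves the factor $1-\frac{1}{er}$, while the factor $1-\frac{1}{6r+5}$ is NP-hard. This determines the unavoidable loss up to an absolute constant factor. For $r$ near 1, already the factor $1-1/e+O((r-1)^{1/4})$ is NP-hard. On directed, weighted graphs, every constant factor above $1-1/e$ is NP-hard. The algorithm relies on a supermartingale which shows that every connected undirected graph has an edge whose endpoints fixate with probability at least $1-1/r$.

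## 1 Introduction

Whether a new trait spreads through a network depends on where it starts. Choosing the starting nodes is a central problem in the study of diffusion. In many models the objective is monotone and submodular, so greedy selection achieves a factor $1-1/e$ [Nemhauser et al., 1978; Kempe et al., 2003]. Submodularity does not tell us whether this factor is the right one for a particular model. For independent cascades on undirected graphs, for instance, greedy selection does slightly better [Khanna and Lucier, 2014], although the problem remains APX-hard [Schoenebeck and Tao, 2020].

The *biased voter process*, or death-Birth Moran process, describes traits that can be lost as well as acquired. Without bias, optimal seeds can be found in polynomial time [Even-Dar and Shapira, 2007]. The closest work to ours is that of Durocher et al. [2022], who initiated the study of the biased case. For $r>1$ they proved submodularity, and hence the factor $1-1/e$. They also proved that exact optimization is NP-hard, using an expansion around $r=1$. That argument does not apply to a prescribed value of $r$, and it gives no constant approximation gap. Petsinis et al. [2024] later obtained the factor $1-1/e$ and exact hardness for mutant-biased heterogeneous Birth-death processes, and asked for tighter approximations in that model.

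In this paper we show how the approximability of the voter problem depends on the bias. Undirected graphs are always connected and unweighted. Our results are as follows.

1. For every $r>1$, every undirected graph contains two adjacent nodes that together fixate with probability at least $1-1/r$ (Theorem 1).
2. For every fixed rational $r>1$, approximating fixation maximization on undirected graphs within
$$\min\Big\{1-\frac1{6r+5},\ \ 1-\frac1e+C(r-1)^{1/4}\Big\}$$
is NP-hard, where $C$ is an absolute constant (Theorem 2).
3. In the same setting, a randomized polynomial-time algorithm achieves the factor $1-\frac1{er}$ (Theorem 3). The earlier guarantee of $0.632$ thus becomes $0.816$ at $r=2$ and $0.963$ at $r=10$.
4. On directed, weighted graphs, the factor $1-1/e+\varepsilon$ is NP-hard for every fixed rational $r>1$ and every $\varepsilon>0$ (Theorem 4).

## 2 Preliminaries

**Graphs.** A population is a strongly connected graph $G=(V,E)$ with $n\ge2$ nodes and positive edge weights. We call it *undirected* if it is a simple symmetric graph with unit weights. In that case $|E|$ counts unordered edges, and $d_v$ is the degree of $v$.

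**The process.** Throughout, $r>1$, $\delta=r-1$ and $\gamma=1-1/e$. A *configuration* $X\subseteq V$ is the set of mutants, and the other nodes are residents. Let $x_v$ be the fraction of the weight entering $v$ that comes from $X$. When $v$ is updated, it becomes a mutant with probability
$$g(x_v)=\frac{r x_v}{1+\delta x_v},$$
and a resident otherwise. The function $g$ is increasing and $r$-Lipschitz on $[0,1]$, with $x\le g(x)\le rx$. Since $g$ is increasing, copies of the process can be coupled so as to preserve inclusion.

We update each node at the times of an independent rate-1 Poisson process, and write $\mathcal L$ for the generator. The sequence of updates is the usual discrete-time process. A pair $(u,v)$ of adjacent nodes is *active* if $u\in X$ and $v\notin X$.

**Fixation probability.** We write $\mathrm{fp}^G(S)$, or $\mathrm{fp}(S)$, for the probability that the process started from $S$ is absorbed in $V$ rather than in $\emptyset$. We use two results of Durocher et al. [2022].

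- The function $\mathrm{fp}$ is monotone and submodular.
- For fixed $r>1$, absorption on an undirected graph takes $O(n^4)$ updates in expectation. Simulation therefore estimates $\mathrm{fp}(S)$ in polynomial time, to any inverse-polynomial additive error and with exponentially small failure probability.

Their potential $\phi(X)=\sum_{v\in X}d_v$ satisfies $\mathcal L\phi=\sum_v d_v(g(x_v)-x_v)\ge0$ on undirected graphs. Optional stopping gives
$$\mathrm{fp}(S)\ \ge\ \frac{\phi(S)}{2|E|}.\tag{1}$$

**Fixation maximization.** Given $G$ and $1\le k\le n$, let $\mathrm{OPT}=\max_{|S|=k}\mathrm{fp}(S)$. An algorithm achieves the factor $\rho$ if it returns $k$ nodes with fixation probability at least $\rho\cdot\mathrm{OPT}$. We call a factor *NP-hard* if an NP-complete problem can be decided in polynomial time with one call to any such algorithm. No randomized polynomial-time algorithm then achieves it, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

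## 3 Bounding the Fixation Probability

In this section $G$ is undirected. We add to $\phi$ a term that counts the edges between mutants:
$$\Phi(X)=\phi(X)+\delta\cdot|\{uv\in E: u,v\in X\}|.$$
Let $F_v=d_v(1+\delta x_v)$ be the total fitness of the neighbors of $v$. With the added term, the jump of the potential at $v$ is exactly $F_v$.

**Lemma 1.** *For every function $\psi$, writing $\Phi=\Phi(X)$,*
$$\mathcal L(\psi\circ\Phi)(X)=\sum_{(u,v)\text{ active}}\left[r\,\frac{\psi(\Phi+F_v)-\psi(\Phi)}{F_v}+\frac{\psi(\Phi-F_u)-\psi(\Phi)}{F_u}\right].$$

*Proof.* A resident $v$ turns mutant at rate $r/F_v$ per mutant neighbor, and this raises $\Phi$ by $d_v+\delta d_vx_v=F_v$. A mutant $u$ turns resident at rate $1/F_u$ per resident neighbor, and this lowers $\Phi$ by $F_u$. ∎

Let $M=\max_{uv\in E}\Phi(\{u,v\})=\delta+\max_{uv\in E}(d_u+d_v)$.

**Lemma 2.** *Let $\psi(y)=M/(M+\delta y)$. Then $\psi(\Phi(X_t))$ is a supermartingale. If $G$ is a star, it is a martingale.*

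*Proof.* Fix an active pair $(u,v)$ and put $Y=X\setminus\{u\}$. We have
$$\psi(y')-\psi(y)=-\frac{\delta}{M}(y'-y)\,\psi(y)\psi(y'),$$
so the term of this pair in Lemma 1 equals
$$\frac\delta M\,\psi(\Phi(X))\Big[\psi(\Phi(Y))-r\,\psi\big(\Phi(Y\cup\{u,v\})\big)\Big].\tag{2}$$
At most $\phi(Y)\le\Phi(Y)$ edges join $Y$ to $\{u,v\}$. Hence
$$\Phi(Y\cup\{u,v\})\le\Phi(Y)+\Phi(\{u,v\})+\delta\Phi(Y)\le r\Phi(Y)+M.\tag{3}$$
It follows that $M+\delta\Phi(Y\cup\{u,v\})\le r(M+\delta\Phi(Y))$, so (2) is nonpositive.

On a star, $Y$ consists of leaves, and exactly $|Y|=\Phi(Y)$ edges join it to $\{u,v\}$. Also $\Phi(\{u,v\})=M$. Thus (3) holds with equality and (2) vanishes. ∎

**Theorem 1.** *For every undirected graph, every $r>1$ and every $S\subseteq V$,*
$$1-\mathrm{fp}(S)\le\frac{M}{M+\delta\,\Phi(S)}.$$
*In particular, if the edge $uv$ maximizes $d_u+d_v$, then $\mathrm{fp}(\{u,v\})\ge1-1/r$.*

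*Proof.* The supermartingale of Lemma 2 is nonnegative and equals 1 at extinction, so optional stopping gives the first claim. For the second, $\Phi(\{u,v\})=M$. ∎

The order $1/r$ of this bound cannot be improved. By Lemma 3(a,d) below, any bounded number of seeds on a large star go extinct with probability at least $1/(r+1)-o(1)$.

## 4 Invasion on Undirected Graphs

We first prove the hardness result (Section 4.1) and then give the algorithm (Section 4.2). The two parts can be read independently.

### 4.1 Hardness of Approximation

Covering problems are a standard source of hardness for seed selection [Kempe et al., 2003; Petsinis et al., 2024]. Here the reduction has to work without edge directions, weights or node-dependent fitness, and with a bias that we cannot choose. We start from the following result.

**Proposition 1** (Feige [1998, Theorem 5.3 and its proof]). *For every $\eta>0$ there is a constant $B$ for which the following problem is NP-hard. We are given an integer $t$ and a family of subsets of an $m$-element universe. Each set has at most $B$ elements, and each element lies in at most $B$ sets. Distinguish between:*

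- *(Yes) some $t$ sets cover the universe;*
- *(No) any $t$ sets cover at most $(\gamma+\eta)m$ elements.*

The bound $B$ holds because Feige's construction starts from formulas with five occurrences of each variable, and the number of provers, the number of repetitions and the size of the partition systems depend only on $\eta$. We may assume that $m$ is large, that $t\le m$, that no set is empty, and that every element lies in some set. There are then at most $Bm$ sets.

**Windmills.** The windmill $W(q,N)$ consists of $N$ disjoint $q$-cliques, called *blades*, and a center $z$ adjacent to all other nodes. Define
$$\alpha(q,N)=\mathrm{fp}(\{z\}),\qquad \beta(q,N)=1-\mathrm{fp}(V\setminus\{z\}).$$
These are the probabilities that a lone mutant, respectively a lone resident, takes over from the center. The next lemma is proved in the Appendix.

**Lemma 3.** *Fix $r>1$.*

- *(a) We have $\beta(q,N)\le\frac1{q+1}\le\alpha(q,N)$, and $\mathrm{fp}(S)\le\alpha(q,N)+|S|/N$ for every $S$.*
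- *(b) For fixed $q$, we have $\inf_N\beta(q,N)>0$, and the expected absorption time from any configuration is $O(\log(N+1))$.*
- *(c) $\lim_{q\to\infty}\liminf_{N\to\infty}\alpha(q,N)=1$.*
- *(d) $\lim_{N\to\infty}\alpha(1,N)=r/(r+1)$.*
- *(e) If $(r^2-1)q(q+1)\le1$, then $\alpha(q,N)\le 2/(q+1)$.*

**Islands.** Take disjoint graphs $G_i=(V_i,E_i)$, $i\in I$, called *islands*. Each has a distinguished node $z_i$, its *port*. Let $D_i$ be the total weight entering $z_i$ in $G_i$, and put
$$\alpha_i=\mathrm{fp}^{G_i}(\{z_i\}),\qquad\beta_i=1-\mathrm{fp}^{G_i}(V_i\setminus\{z_i\}).$$
For each pair $i\ne j$, add $c_{ij}=c_{ji}$ new nodes, called *connectors*, each joined to $z_i$ and $z_j$ by undirected unit-weight edges. Assume that the resulting graph $G$ is strongly connected.

When the $D_i$ are large, an island almost always reaches consensus before it is disturbed again. This suggests a *reduced chain* on the sets $Y\subseteq I$ of mutant islands. An island $i\notin Y$ joins $Y$ at rate $a_i\sum_{j\in Y}c_{ij}$, and an island $i\in Y$ leaves at rate $b_i\sum_{j\notin Y}c_{ij}$, where
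$$a_i=\frac{r^2}{r+1}\cdot\frac{\alpha_i}{D_i},\qquad b_i=\frac1{r(r+1)}\cdot\frac{\beta_i}{D_i}.\tag{4}$$
Let $h(Y)$ be the probability that this chain reaches $I$ from $Y$. For a seed set $S$, let the random set $Y_S$ contain each $i$ independently with probability $\mathrm{fp}^{G_i}(S\cap V_i)$.

Such reductions for rare migration are classical in population genetics [Slatkin, 1981; Marrec et al., 2021]. We need a version with an explicit error, also proved in the Appendix.

**Lemma 4.** *Let $\tau\ge1$ bound the expected absorption time of every isolated island, and let $T$ bound that of the reduced chain, in both cases from every state. Let $n_c$ be the number of connectors, and let $\Lambda=\sum_i\sum_j rc_{ij}/D_i$. Then every seed set $S$ satisfies*
$$\big|\mathrm{fp}^G(S)-\mathbb E\,h(Y_S)\big|\le\Lambda\,\big(|I|\tau+3\tau\Lambda T+n_c\big).$$

**The construction.** We use one island for each set, one for each element, and a *root* island with index 0. The root will essentially decide the outcome. A seeded set will convert its elements and then die out, and each converted element will have the same small chance of converting the root.

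Fix a rational $r>1$ and $\eta\in(0,1/10)$, and take $B$ from Proposition 1. Choose the following constants in order, using Lemma 3(b,c).

1. Let $K=\lceil 6(B+2)^2/\eta\rceil$.
2. Choose $q_{\mathsf s}$ with $\alpha(q_{\mathsf s},N)\ge1-\eta$ for all large $N$. Let $\sigma=\inf_N\beta(q_{\mathsf s},N)>0$.
3. Choose $q_{\mathsf e}\ge K^4/\sigma$ with $\alpha(q_{\mathsf e},N)\ge1/2$ for all large $N$.

Put $D=q_{\mathsf s}q_{\mathsf e}m^{11}$. Each element island is a copy of $W(q_{\mathsf e},D/q_{\mathsf e})$, and each set island is a copy of $W(q_{\mathsf s},K^3D/q_{\mathsf s})$. The centers are the ports.

From now on we express the rates (4) in units of $r^2/((r+1)D)$, so that $a_i=\alpha_iD/D_i$ and $b_i=r^{-3}\beta_iD/D_i$. We use the subscripts $\mathsf e$ and $\mathsf s$ for the two kinds of islands. Lemma 3(a) and our choices give
$$\tfrac12\le a_{\mathsf e}\le1,\qquad b_{\mathsf s}\le a_{\mathsf s}\le K^{-3},\qquad b_{\mathsf e}\le b_{\mathsf s}/K.\tag{5}$$
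By Lemma 3(b), these four rates stay bounded away from 0 as $m\to\infty$. They can be computed exactly in polynomial time by solving a linear system, because $W(q,N)$ has only $O(N^q)$ configurations up to symmetry.

Join each set to each of its elements by one connector. Join the root to each set by $c_{\mathsf s}=\lceil1/(Kb_{\mathsf s})\rceil$ connectors, and to each element by $c_{\mathsf e}=\lceil1/(K^2b_{\mathsf e})\rceil$ connectors. Both numbers are bounded as $m\to\infty$. A resident root then converts mutant sets and elements at the respective rates
$$\mu_{\mathsf s}=b_{\mathsf s}c_{\mathsf s}\in[K^{-1},2K^{-1}],\qquad\mu_{\mathsf e}=b_{\mathsf e}c_{\mathsf e}\in[K^{-2},2K^{-2}].\tag{6}$$

We will use several different roots. Write
$$p=\alpha_0,\qquad\theta=\frac{m\,a_0}{b_{\mathsf e}}=\frac{m\,p\,D}{D_0\,b_{\mathsf e}}.$$
A root is *admissible* if it can be constructed in polynomial time and, as $m\to\infty$:

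- (R1) $\beta_0\le p$, and any set of at most $m+1$ nodes fixates in the isolated root with probability at most $p+o(1)$;
- (R2) $\theta$ is at most 2 and is bounded away from 0;
- (R3) $D_0=\Omega(D/m)$, and the isolated root has expected absorption time $O(m^4)$ from every configuration.

The budget is $k=t+1$. For $Y\subseteq I$, let $\mathrm{cov}(Y)$ count the elements that are in $Y$ or belong to a set in $Y$. For a seed set $S$, let $\mathrm{cov}(S)$ be this count for the collection of islands that $S$ meets.

**Lemma 5.** *There is an absolute constant $C_0$ such that, for an admissible root and all large $m$, the following hold.*

- *(i) In a Yes instance, $\mathrm{OPT}\ge1-(1-p)e^{-\theta}-C_0\eta$.*
- *(ii) In any instance, if $|S|=k$ and $\mathrm{cov}(S)\le(\gamma+2\eta)m$, then $\mathrm{fp}^G(S)\le1-(1-p)e^{-\gamma\theta}+C_0\eta$.*

*Proof.* In this proof, the constants in $O(\eta)$ are absolute. Other implicit constants are only required to be independent of $m$.

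*Step 1: passing to the reduced chain.* Let $Z(Y)=\sum_{i\in Y}1/a_i$. We have $b_i\le a_i\le1$ for all $i$, and $Z(I)=O(m)$. Each pair $i\in Y$, $j\notin Y$ contributes $c_{ij}(1-b_i/a_i)\ge0$ to the drift of $Z$. So $Z$ is a submartingale.

Before absorption, some $j\notin Y$ joins at rate at least $a_j$, with jump $1/a_j$. The drift of $Z^2$ is therefore at least $1/a_j\ge1$. Hence the expected absorption time is at most $Z(I)^2=O(m^2)$, which is $T=O(m^2D)$ in the original time units.

We also have $|I|+n_c=O(m)$, $\tau=O(m^4)$ and $\Lambda=O(m^2/D)$. The error in Lemma 4 is thus $O(m^{10}/D)=o(1)$, and it suffices to estimate $\mathbb E\,h(Y_S)$.

*Step 2: a mutant root almost always wins.* Optional stopping gives $h(Y)\ge Z(Y)/Z(I)$. If $0\in Y$, then by (5),
$$1-h(Y)\le a_0\sum_{i\ne0}\frac1{a_i}\le\theta\, b_{\mathsf e}\Big(2+\frac B{a_{\mathsf s}}\Big)\le\frac{2(B+2)}K\le\eta.\tag{7}$$

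Now suppose that the root starts as a resident. Consider the *pinned chain*, in which the root is held resident forever. Let $x$ and $s$ denote its current numbers of mutant elements and mutant sets. The accumulated rate at which the root would have been converted is
$$H=\int_0^\infty a_0(c_{\mathsf e}x+c_{\mathsf s}s)\,d\xi=\frac\theta m\int_0^\infty(\mu_{\mathsf e}x+b_{\mathsf e}c_{\mathsf s}s)\,d\xi,\tag{8}$$
where $\xi$ is time. In the reduced chain, the root ever turns mutant with probability $1-\mathbb Ee^{-H}$. The initial type of the root in $Y_S$ is independent of the other initial types.

*Step 3: proof of (i).* Seed the port of the root and the ports of $t$ covering sets. Assign each element to one of these sets that contains it. The seeded sets belong to $Y_S$ independently, each with probability at least $1-\eta$. By (5) and (6), in the pinned chain:

- a mutant set turns resident at rate at most $\mu_{\mathsf s}+Bb_{\mathsf s}\le3/K$;
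- a resident element whose assigned set is mutant turns mutant at rate at least $1/2$;
- a mutant element turns resident at rate at most $\mu_{\mathsf e}+Bb_{\mathsf e}\le(1+\eta)\mu_{\mathsf e}$.

Consider a comparison process with exactly the rates $3/K$, $1/2$ and $(1+\eta)\mu_{\mathsf e}$, in which sets never turn mutant again and each element turns mutant at most once. By the rate inequalities, it can be coupled to stay inside the pinned chain.

Let $T_j$ be the time that element $j$ spends as a mutant in the comparison process. Then
$$\mathbb E[\mu_{\mathsf e}T_j]\ge\frac{1-\eta}{(1+6/K)(1+\eta)}\ge1-3\eta,\qquad\mathbb E[(\mu_{\mathsf e}T_j)^2]\le2.$$
Groups of elements assigned to different sets are independent, and each group has size at most $B$. So $\frac1m\sum_j\mu_{\mathsf e}T_j$ has variance at most $2B/m$.

By (8) and Chebyshev's inequality, $H\ge\theta(1-4\eta)$ with probability $1-o(1)$. The root is initially mutant with probability $p$. Together with (7), this gives
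$$\mathbb E\,h(Y_S)\ge(1-\eta)\big(1-(1-p)e^{-\theta(1-4\eta)}\big)-o(1),$$
which proves (i).

*Step 4: proof of (ii).* In the pinned chain, consider $\Psi(Y)=\mathrm{cov}(Y)+\eta s$. There are four kinds of transitions.

- Sets turn mutant at total rate at most $a_{\mathsf s}Bx\le\mu_{\mathsf e}Bx/K$. Each such event raises $\Psi$ by at most $B+1$, so the contribution to the drift is at most $\eta\mu_{\mathsf e}x$.
- An element can turn mutant only if it lies in a mutant set. This leaves $\Psi$ unchanged.
- An element turning resident never raises $\Psi$. At least $x-Bs$ mutant elements lie in no mutant set. Each of them turns resident at rate at least $\mu_{\mathsf e}$, lowering $\Psi$ by 1.
- Each mutant set turns resident at rate at least $\mu_{\mathsf s}\ge K\mu_{\mathsf e}/2$, lowering $\Psi$ by at least $\eta$.

Since $\eta K/2\ge B+2$, the drift of $\Psi$ is at most $-(1-\eta)\mu_{\mathsf e}(x+2s)$. Moreover, $b_{\mathsf e}c_{\mathsf s}\le\mu_{\mathsf s}/K\le2\mu_{\mathsf e}$, so the last integrand in (8) is at most $\mu_{\mathsf e}(x+2s)$.

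Only islands that meet $S$ can belong to $Y_S$. Initially, therefore, $\Psi\le(\gamma+2\eta)m+\eta k\le(\gamma+4\eta)m$. Since $\Psi\ge0$, integrating its drift yields
$$\mathbb EH\le\frac{\theta(\gamma+4\eta)}{1-\eta}=\gamma\theta+O(\eta).$$
Fixation requires the root to be mutant at some time. By (R1) and Jensen's inequality,
$$1-\mathbb E\,h(Y_S)\ge(1-p)\,e^{-\gamma\theta-O(\eta)}-o(1),$$
which proves (ii). ∎

**Corollary 1.** *Let $\rho$ be a constant. Suppose that, for an admissible root and all large $m$,*
$$1-(1-p)e^{-\gamma\theta}+C_0\eta\ <\ \rho\,\big(1-(1-p)e^{-\theta}-C_0\eta\big).\tag{9}$$
*Then the factor $\rho$ is NP-hard on the graphs constructed above.*

*Proof.* Let $S$ be a $\rho$-approximate solution. In a Yes instance, Lemma 5 and (9) force $\mathrm{cov}(S)>(\gamma+2\eta)m$.

In a No instance, replace each seeded element by a set containing it. The elements counted by $\mathrm{cov}(S)$ are then covered by at most $t+1$ sets, so $\mathrm{cov}(S)\le(\gamma+\eta)m+B\le(\gamma+2\eta)m$. Computing $\mathrm{cov}(S)$ therefore decides the instance. ∎

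It remains to choose the root.

**Theorem 2.** *There is an absolute constant $C$ such that, for every fixed rational $r>1$, fixation maximization on undirected graphs is NP-hard to approximate within*
$$\min\Big\{1-\frac1{6r+5},\ \ 1-\frac1e+C(r-1)^{1/4}\Big\}.$$

*Proof.* For a constant $q$ and positive rational constants $\bar p$ and $\theta_0$, take as root the windmill $W(q,N_0)$, with its center as port and
$$N_0=\Big\lceil\frac{m\,\bar p\,D}{q\,\theta_0\,b_{\mathsf e}}\Big\rceil=\Theta(mD).$$
Then $G$ is undirected, and $\theta=(1-o(1))\,\theta_0\,p/\bar p$. Conditions (R1) and (R3) follow from Lemma 3(a,b). Both choices below also satisfy (R2).

For the first bound, take $q=1$, $\bar p=r/(r+1)$ and $\theta_0=5/4$. By Lemma 3(d), $p\to r/(r+1)$ and $\theta\to5/4$. We have $e^{-5/4}=0.2865\ldots$ and $e^{-5\gamma/4}-e^{-5/4}=0.1672\ldots$, and both exceed $1/6$. Therefore
$$\frac{1-(1-p)e^{-\gamma\theta}}{1-(1-p)e^{-\theta}}\ \longrightarrow\ 1-\frac{e^{-5\gamma/4}-e^{-5/4}}{r+1-e^{-5/4}}\ <\ 1-\frac1{6r+5}.$$
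So (9) holds with $\rho=1-1/(6r+5)$ when $\eta$ is small enough.

For the second bound, we may assume that $\delta$ is below a small absolute constant, since otherwise a large $C$ makes that bound exceed 1. Let $q$ be the largest integer with $(r^2-1)q(q+1)\le1$, so that $q=\Theta(\delta^{-1/2})$. Take $\bar p=1/(q+1)$, $\theta_0\in[\delta^{1/4},2\delta^{1/4}]$ and $\eta=\delta$.

By Lemma 3(a,e), $\bar p\le p\le2\bar p$. For large $m$ we thus have $p=O(\delta^{1/2})$ and $\theta=\Theta(\delta^{1/4})$, with absolute constants. Hence
$$\frac{1-(1-p)e^{-\gamma\theta}+C_0\eta}{1-(1-p)e^{-\theta}-C_0\eta}\le\frac{p+\gamma\theta+C_0\delta}{\theta-\theta^2/2-C_0\delta}=\gamma+O(\delta^{1/4}),$$
and Corollary 1 applies. ∎

In particular, if $r>1$ is part of the input, then every constant factor above $1-1/e$ is NP-hard even on undirected graphs.

### 4.2 Greedy Selection from a Heavy Edge

Theorem 1 secures a fraction $1-1/r$ of the optimum with two seeds. Greedy selection then closes about a fraction $1-1/e$ of the remaining gap. We compensate for the two spent seeds by partial enumeration, a technique used for budgeted coverage by Khuller et al. [1999].

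**The algorithm.** If $k\le9$, evaluate all seed sets of size $k$ and return the best. Otherwise:

1. Let $P=\{u,v\}$, where the edge $uv$ maximizes $d_u+d_v$.
2. For each set $Q$ of three nodes, extend $P\cup Q$ to $k$ nodes by repeatedly adding a node that gives the largest estimated fixation probability.
3. Return the resulting set with the largest estimated fixation probability.

All values are estimated by simulation, with additive error $\zeta=1/(12rn^4)$.

**Theorem 3.** *Fix a rational $r>1$. Given an undirected graph and a budget $k$, the algorithm runs in polynomial time. With probability at least $1-2^{-n}$, it returns a set $S$ of $k$ nodes such that*
$$\mathrm{fp}(S)\ge\Big(1-\frac1{er}\Big)\mathrm{OPT}.$$

*Proof.* The algorithm needs polynomially many estimates. So in polynomial time we can make all of them accurate with probability at least $1-2^{-n}$. Assume that they are. Applying (1) to a node of maximum degree gives $\mathrm{OPT}\ge1/n$. If $k\le9$, the loss is at most $2\zeta\le\mathrm{OPT}/(er)$.

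Let $k\ge10$ and $\ell=k-3$. Let $S^*$ be an optimal set, and put $f^*=\mathrm{fp}(P\cup S^*)\ge\mathrm{OPT}$. Add the nodes of $S^*$ to $P$ in exact greedy order. By submodularity, the $k$ gains are nonincreasing. So the set $Q$ of the first three nodes satisfies
$$f^*-\mathrm{fp}(P\cup Q)\le(1-3/k)\,(f^*-\mathrm{fp}(P)).$$

Consider the run of step 2 for this $Q$. Every $A\supseteq P\cup Q$ misses at most $\ell$ nodes of $S^*$, and $\mathrm{fp}(A\cup S^*)\ge f^*$. By submodularity, some node has gain at least $(f^*-\mathrm{fp}(A))/\ell$. The chosen node gains at most $2\zeta$ less than the best one.

The run makes at least $k-5=\ell-2$ additions, and any further additions cannot lower its value. Step 3 loses at most another $2\zeta$. Therefore
$$\mathrm{fp}(S)\ge(1-\lambda)f^*+\lambda\,\mathrm{fp}(P)-2n\zeta,\qquad\text{where }\lambda=\Big(1-\frac3k\Big)\Big(1-\frac1\ell\Big)^{\ell-2}.$$
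Theorem 1 gives $\mathrm{fp}(P)\ge1-1/r\ge(1-1/r)\mathrm{OPT}$, so
$$\mathrm{fp}(S)\ge(1-\lambda/r)\,\mathrm{OPT}-2n\zeta.$$

For $k\ge10$ we have $\frac3k-\frac2\ell=\frac{k-9}{k(k-3)}\ge\frac1{k^2}$. Hence
$$\lambda\le e^{-3/k-1+2/\ell}\le e^{-1-1/k^2}\le\frac1e\Big(1-\frac1{2k^2}\Big).$$
The surplus over $(1-\frac1{er})\mathrm{OPT}$ is at least $\mathrm{OPT}/(2erk^2)\ge1/(2ern^3)$. This exceeds the error $2n\zeta=1/(6rn^3)$. ∎

## 5 Invasion on Directed Graphs

By Theorem 1, every undirected root can be won with probability at least $1-1/r$ using two seeds. A long directed cycle has no such pair, and using it as the root gives a larger gap.

**Theorem 4.** *For every fixed rational $r>1$ and every $\varepsilon\in(0,1/e)$, fixation maximization on directed, weighted graphs is NP-hard to approximate within $1-1/e+\varepsilon$. This holds even if all edges but one have weight 1.*

*Proof.* Fix a rational $\theta_0\in(0,1)$. Take as root a directed cycle on $m^2$ nodes, with any node as its port. Give the cycle edge entering the port the weight $D_0=\lceil D/(m\theta_0b_{\mathsf e})\rceil$.

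In the isolated cycle, each node copies its only in-neighbor, regardless of bias and weights. The number of mutants rises and falls by one at equal rates, each at least 1 before absorption. Hence a set $A$ fixates with probability $|A|/m^2$, and the expected absorption time is at most $m^4$. It follows that $p=\beta_0=m^{-2}$, that $\theta\to\theta_0$, and that the root is admissible.

As $\theta_0\to0$, the ratio $(1-e^{-\gamma\theta_0})/(1-e^{-\theta_0})$ tends to $\gamma$. Choosing first $\theta_0$ and then $\eta$ small enough gives (9) with $\rho=\gamma+\varepsilon$, and Corollary 1 applies. ∎

This matches the greedy guarantee of Durocher et al. [2022], which on directed graphs presupposes access to the values of $\mathrm{fp}$.

## 6 Conclusion

For every fixed rational $r>1$, fixation maximization on undirected graphs can be approximated better than $1-1/e$, but it admits no approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under that assumption, the best factor achievable in randomized polynomial time lies between $1-\frac1{er}$ and $1-\frac1{6r+5}$, and it tends to $1-1/e$ as $r\to1$. On directed, weighted graphs, no constant improvement over $1-1/e$ is possible at any such bias.

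The exact undirected threshold for a given $r$ remains open. Our results do not address the regime $r<1$.

## A Appendix

### Proof of Lemma 3

In $W(q,N)$, the center has degree $qN$, all other nodes have degree $q$, and $|E|=Nq(q+1)/2$. We abbreviate $\alpha=\alpha(q,N)$.

**(a)** The first two inequalities follow from (1), applied to $V\setminus\{z\}$ and to $\{z\}$.

From the configuration $\{z\}$, extinction occurs at rate 1, and each blade node turns mutant at rate $g(1/q)\ge1/q$. By symmetry, the equation $\mathcal L\,\mathrm{fp}=0$ at $\{z\}$ reads
$$\alpha=qN\,g(1/q)\,\big(\mathrm{fp}(\{z,v\})-\alpha\big)$$
for any blade node $v$. Thus adding $v$ to $\{z\}$ gains at most $1/N$. Monotonicity and submodularity give $\mathrm{fp}(S)\le\mathrm{fp}(S\cup\{z\})\le\alpha+|S|/N$.

**(b)** Start from any configuration, and hold the center at its initial type. The blades then evolve as independent finite chains whose rates do not depend on $N$. Each is eventually absorbed in the type of the center. The absorption time $T_j$ of blade $j$ has an exponential tail, uniformly over initial states. By Markov's inequality and a union bound, there is a constant $C_1=C_1(q,r)$ such that, with probability at least $1/2$,
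$$\frac rN\sum_jT_j\le C_1\qquad\text{and}\qquad\max_jT_j\le C_1\log(N+1).$$

The true process agrees with the held one until the center first changes type. The rate of that change is at most $r$ times the fraction of blades not yet absorbed. Given the held trajectory, the center therefore never changes with probability at least $\exp(-\frac rN\sum_jT_j)$.

So, with probability at least $e^{-C_1}/2$, the true process is absorbed in the initial type of the center by time $C_1\log(N+1)$. This gives $\beta(q,N)\ge e^{-C_1}/2$. Repeating the argument over consecutive intervals of that length bounds the expected absorption time.

**(c)** Fix $\varepsilon\in(0,1)$, put $A=2/(\delta\varepsilon)$, and start from $\{z\}$. With probability at least $1-\varepsilon$, the center is not updated during $[0,\varepsilon]$. Conditioned on this, the process dominates the one in which the center is held mutant until time $\varepsilon$ and resident afterwards.

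In the latter process, the blades are independent and identically distributed. Let $\chi\in\{0,1\}$ indicate whether the center is mutant. The number $j$ of mutants in a blade rises and falls at the respective rates
$$(q-j)\,g\Big(\frac{j+\chi}q\Big)\qquad\text{and}\qquad j\Big(1-g\Big(\frac{j-1+\chi}q\Big)\Big),$$
where the second rate is 0 for $j=0$. For each fixed $j$, these tend to $r(j+\chi)$ and $j$ as $q\to\infty$.

The limiting linear birth-death process does not explode, so the distributions at any fixed time converge. Its mean $y$ satisfies $y'=r\chi+\delta y$, so $y(\xi)\ge r\varepsilon e^{\delta(\xi-\varepsilon)}$ at every time $\xi\ge\varepsilon$. Fix $\xi$ with $y(\xi)>A+1$. By Fatou's lemma, for every large $q$, a blade has at least $A+1$ mutants in expectation at time $\xi$.

Fix such a $q$. For all large $N$, the law of large numbers gives at least $AN$ mutant blade nodes at time $\xi$, with probability at least $1-\varepsilon$. In that case $\Phi\ge AqN$, while $M=qN+q+\delta\le2qN$. By Theorem 1, extinction then has probability at most $2/(\delta A)=\varepsilon$. Hence $\alpha\ge1-3\varepsilon$.

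**(d)** Exact formulas for stars are known [Hadjichrysanthou et al., 2011], and the limit also follows from Lemma 2. On $W(1,N)$ we have $M=N+r$, $\Phi(\{z\})=N$ and $\Phi(V)=(r+1)N$. Optional stopping gives
$$\alpha=\frac{1-\psi(N)}{1-\psi((r+1)N)}\ \longrightarrow\ \frac{1-1/r}{1-1/r^2}=\frac r{r+1}.$$

**(e)** Let $\nu$ be the number of active pairs, and let $\nu_z$ be the number of those that contain the center. Each active pair inside a blade contains a node whose type differs from that of the center. There are $\nu_z$ such nodes, each with $q-1$ neighbors in its blade. Hence $\nu\le q\nu_z$.

Lemma 1, together with $F_z\ge qN$, gives
$$\mathcal L\Phi=\delta\nu,\qquad\mathcal L(\Phi^2)=2\delta\nu\Phi+\sum_{(u,v)\text{ active}}(rF_v+F_u)\ge qN\nu_z\ge N\nu.$$
So $\Phi-\delta\Phi^2/N$ is a supermartingale. We have $\Phi(V)=(r+1)Nq(q+1)/2$, and the hypothesis says that $\delta\Phi(V)/N\le1/2$. Optional stopping from $\{z\}$ gives $\alpha\,\Phi(V)/2\le qN$. Therefore
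$$\alpha\le\frac4{(r+1)(q+1)}\le\frac2{q+1}.\qquad∎$$

### Proof of Lemma 4

Put $c_i=\sum_jc_{ij}$. Call a configuration *settled* if every island is monochromatic. The connectors may have any types.

**Reaching a settled configuration.** The connectors change the mutant fraction seen by $z_i$ by at most $c_i/D_i$. They therefore change its update probability by at most $rc_i/D_i$. The other island nodes update exactly as in isolation. So we can couple the process on $G$ with independent isolated islands in such a way that the first disagreement occurs at rate at most $\Lambda$.

The isolated islands are all absorbed after expected time at most $|I|\tau$. Hence, except with probability at most $\Lambda|I|\tau$, the set of mutant islands in the first settled configuration equals $Y_S$.

**One round.** In a settled configuration, only ports and connectors can change. Suppose that $\ell$ connectors adjacent to $z_i$ disagree with it. Then $z_i$ changes at rate
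$$\frac{r\ell}{D_i+c_i+\delta\ell}\ \text{ if it is resident},\qquad\frac{\ell}{r(D_i+c_i)-\delta\ell}\ \text{ if it is mutant}.$$
These rates equal $\ell\cdot\frac r{D_i}\cdot\pi$ and $\ell\cdot\frac r{D_i}\cdot\frac\pi{r^2}$, respectively, where in each case $1-\Lambda\le\pi\le1$.

We may therefore generate the changes of ports as follows. Give each pair of a port $z_i$ and an adjacent connector a Poisson clock of rate $r/D_i$, independent of the connector updates. The total rate of these clocks is $\Lambda$. When a clock rings and its two nodes disagree, the port changes with probability $\pi$ if it is resident, and with probability $\pi/r^2$ if it is mutant.

A *round* starts in a settled configuration and waits for the first ring. If a port changes, the round continues until the configuration is settled again. We make three approximations.

1. Except with probability $\Lambda/(1+\Lambda)\le\Lambda$, the connector whose clock rings has been updated during the round. It then agrees with its two ports if they agree. Otherwise it is mutant with probability $g(1/2)=r/(r+1)$.
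2. Replacing $\pi$ by 1 changes the outcome with probability at most $\Lambda$.
3. After $z_i$ changes, the coupling with isolated islands fails before island $i$ is absorbed with probability at most $\Lambda\tau$. In isolation, a new mutant at the port takes over with probability $\alpha_i$, and a new resident with probability $\beta_i$.

Let $Y$ be the set of mutant islands at the start of the round. Up to a total variation error of $3\Lambda\tau$, the round thus has the following outcome. It adds $i\notin Y$ with probability
$$\sum_{j\in Y}c_{ij}\,\frac{r}{D_i\Lambda}\cdot\frac r{r+1}\cdot\alpha_i=\frac{a_i}\Lambda\sum_{j\in Y}c_{ij},$$
it removes $i\in Y$ with probability
$$\sum_{j\notin Y}c_{ij}\,\frac r{D_i\Lambda}\cdot\frac1{r+1}\cdot\frac{\beta_i}{r^2}=\frac{b_i}\Lambda\sum_{j\notin Y}c_{ij},$$
and otherwise it leaves $Y$ unchanged. Here $a_i$ and $b_i$ are as in (4). This is one step of the reduced chain uniformized at rate $\Lambda$, and the error bound holds for all initial types of the connectors.

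**All rounds.** The uniformized chain is absorbed after at most $\Lambda T$ steps in expectation. Coupling rounds to steps therefore fails before absorption with probability at most $3\Lambda\tau\cdot\Lambda T$.

Once all islands have the same type, every connector adopts that type before the next ring, except with probability at most $n_c\Lambda$. Adding the three errors proves the lemma. ∎
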